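# The Limits of Missing Data Methods for Classification Trees When the Source of Missingness Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and Simonoff (2006) showed that in a 2×2 table, probabilistic split retains at least half of the complete data accuracy if missingness depends only on the predictor or only on the target. This paper determines the best guarantee that any method can give under this either/or assumption. The setting is the large-sample one, with categorical predictors, a complete testing set, and a positive chance for every observation to be complete. For a binary target we find the guarantee exactly at every missing rate. With no restriction on the rate, it is $(\sqrt5-1)/2$ for 2×2 tables and $1/2$ for general predictors. For a target with $K$ classes, it has order $K^{-1/2}$ under any fixed bound in $(0,1)$ on the missing rate, and order $(\log K)^{1/3}K^{-2/3}$ with no bound. These values are for methods that do not randomize. For randomized methods and an unrestricted rate we give an exact formula, which equals $3/4$ for two classes and exceeds $1/2$ by an amount of order $2^{-K/2}$.

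**Keywords:** Classification tree, Complete case method, Minimax, Probabilistic split, Relative accuracy.

## 1 CLASSIFICATION TREES AND THE SOURCE OF MISSINGNESS

A classification tree divides the predictor space into cells and assigns a class to each. When some training observations have missing predictors, the right assignment depends on why they are missing. If missingness depends only on the predictors, the complete cases have the correct class proportions within each cell. If it depends only on the target, the complete cases are correct after each class is reweighted to its known total. Either way, an analyst who knows the source of missingness loses nothing in a large sample.

The data need not reveal the source, however, so it is useful to have a method that is safe in both situations. Theorem 4 of Ding and Simonoff (2006) gives a guarantee of this kind. With one binary predictor and a binary target, the probabilistic split of C4.5 (Quinlan, 1993) has relative accuracy at least $1/2$ under either source. Those authors remarked that the bound appeared loose in their simulations, and they left targets with more than two classes for future work.

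We ask how far this guarantee can be improved when any method is allowed. In 2×2 tables the constant $1/2$ is sharp for probabilistic split, but a simple switch between two trees raises it to $0.618\ldots$, which is optimal among nonrandomized methods. For general categorical predictors and a binary target, the switch guarantees $1/2$. No nonrandomized method guarantees more over all missing rates, even for one predictor with three values. As the number of classes grows, every nonrandomized guarantee tends to zero, and we determine the rate.

Earlier work is reviewed in Section 2, and the problem is defined in Section 3. The results are stated in Section 4 and illustrated in Section 5. Section 6 discusses their scope, and the Appendix contains the proofs.

## 2 PREVIOUS RESEARCH

The closest results are those of Ding and Simonoff (2006; see also the journal version, 2010). Besides the bound above, they proved a bound of $1/2$ for mode imputation in 2×2 tables when missingness depends only on the predictor. They also proved a bound of $(1-P_M)/(1+P_M)$ for the complete case method under arbitrary missingness at rate $P_M$, provided the partition is unchanged. Later theory includes the consistency results of Josse, Chen, Prost, Varoquaux, and Scornet (2019), the bias calculations for probabilistic split of Zakrisson (2023), and the minimax rates of Sell, Berrett, and Cannings (2023). These studies do not treat the either/or problem.

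The ambiguity behind that problem is well known. Bartlett, Harel, and Carpenter (2015) review why complete cases preserve odds ratios under either source. Rhoads (2009) notes that a condition justifying complete case analysis of two binary variables cannot be tested. Molenberghs, Beunckens, Sotto, and Kenward (2008) show that every model that is not missing at random has a missing at random counterpart with the same fit, and our Lemma 1 is an elementary instance of this.

In machine learning the two sources correspond to covariate shift and prior probability shift. The class reweighting used below is the standard correction for the latter (Elkan, 2001; Saerens, Latinne, and Decaestecker, 2002). Tasche (2022) studies nonidentifiability in a model that contains both shifts. Judging a decision by its worst performance over all distributions consistent with the data, and randomizing to improve that performance, are ideas developed by Manski (2007). We are not aware of earlier work that finds the best attainable relative accuracy under the either/or assumption.

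## 3 THE DESIGN OF THE STUDY

The predictor vector $X$ takes finitely many values, called cells. The target $Y$ takes at most $K$ values and is always observed. Let $M$ be the pattern of missing predictors, with $M=0$ for a complete observation, and let $P_M=P(M\ne0)$. There are two types of missing data generating process (MGP).

- **Type X:** $M$ is independent of $Y$ given $X$, and $P(M=0\mid X)>0$.
- **Type Y:** $M$ is independent of $X$ given $Y$, and $P(M=0\mid Y)>0$.

As in the analytical results of Ding and Simonoff, sampling error, stopping and pruning are ignored. A *method* receives the exact distribution of the observed training data, but is not told the type. It returns a rule $h$ that assigns a class to each cell. Every such rule can be written as a tree. The testing set is complete, so for a table $T(x,y)$ we put

$$Acc(h;T)=\sum_xT(x,h(x)),\qquad A(T)=\sum_x\max_yT(x,y),\qquad RelAcc(h;T)=\frac{Acc(h;T)}{A(T)}.$$

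Here $A(T)$ is the accuracy of a fully grown tree built on complete data. The quantity of interest is

$$V_K(p)=\sup_{\text{methods}}\ \inf RelAcc,$$

where the infimum is over all finite predictor spaces, all distributions of $(X,Y)$, and all MGPs of either type with $P_M\le p$. Thus $V_K(1)$ places no restriction on the missing rate. We write $V_{2\times2}(p)$ for the value with one binary predictor and a binary target.

All of our methods use only

$$Q(x,y)=P(X=x,Y=y,M=0)\quad\text{and}\quad\pi_y=P(Y=y).$$

Let $q_y=\sum_xQ(x,y)$ and $\beta_y=\pi_y/q_y\geq 1$, with $\beta_y=1$ for an empty class. The *weighted table* is $W(x,y)=\beta_yQ(x,y)$. Under type Y, the true table is $W$. Under type X, it has the form

$$P(x,y)=\alpha(x)Q(x,y),\qquad\alpha(x)\ge1,\qquad\sum_xP(x,y)=\pi_y.$$

We call any table of this form *X-compatible*. In general there are many.

Number the classes so that $\beta_y$ is nondecreasing. The *complete case rule* $h_C(x)$ is the first maximizer of $Q(x,\cdot)$, and the *weighted rule* $h_W(x)$ is the first maximizer of $W(x,\cdot)$. Then $h_C\le h_W$. The rule $h_C$ is optimal for every X-compatible table, and $h_W$ is optimal for $W$.

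## 4 THE LIMITS OF MISSING DATA METHODS

### 4.1 Binary targets

The cost of using $h_C$ when the MGP is of type Y can be computed from the data. This suggests the *switching method* with threshold $v$: use $h_C$ if $RelAcc(h_C;W)\ge v$, and use $h_W$ otherwise. Write $\gamma=(\sqrt5-1)/2\approx0.618$.

**Theorem 1.** *For $0\le p\le1$,*

$$V_{2\times2}(p)=\max\Big\{\frac1{1+p},\ \gamma\Big\},$$

*and the switching method with threshold $V_{2\times2}(P_M)$ attains this value. For $0<p\le1/2$, the worst-case relative accuracies of probabilistic split and mode imputation are at most $1/(1+2p)$, even over type X alone.*

So the bound of $1/2$ in Theorems 4 and 5 of Ding and Simonoff is sharp for those two methods once the missing rate can reach one half. Neither method is minimax at any $p>0$.

**Theorem 2.** *For a binary target and arbitrary categorical predictors,*

$$V_2(p)=\begin{cases}1/(1+p),&0\le p\le\gamma,\\ \gamma,&\gamma\le p\le3-\sqrt5,\\ 1-p/2,&3-\sqrt5\le p\le1.\end{cases}$$

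*The switching method with threshold $V_2(P_M)$ attains this value. The upper bound holds already for one predictor with three values.*

The 2×2 table is therefore the hardest case up to a missing rate of $3-\sqrt5\approx0.764$. Beyond that rate a third cell makes the problem harder, and further cells make no difference.

### 4.2 Targets with many classes

**Theorem 3.** *For $0<p<1$ and $K\ge2$,*

$$\sqrt{\frac{1-p}{20K}}\le V_K(p)\le\sqrt{\frac{40}{pK}}.$$

*The worst-case relative accuracies of $h_C$, of $h_W$, and of probabilistic split with one branch per predictor value are each at most $10/(pK)$.*

Thus no guarantee independent of $K$ is possible at any positive missing rate. For fixed $p$, the best method still improves on the three standard ones by a factor of order at least $\sqrt K$. It does so by following $h_W$ on a selected set of cells and $h_C$ elsewhere.

When the missing rate is unrestricted, the exponent changes.

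**Theorem 4.** *For all sufficiently large $K$,*

$$\frac15\Big(\frac{\ln K}{K^2}\Big)^{1/3}\le V_K(1)\le3\Big(\frac{\ln K}{K^2}\Big)^{1/3}.$$

### 4.3 Randomized methods

Let $R_K$ be the analogue of $V_K(1)$ when a method may return a random rule and is judged by its expected relative accuracy. Tossing a fair coin between $h_C$ and $h_W$ shows that $R_K\ge1/2$. The next result gives the exact amount by which the coin can be beaten.

**Theorem 5.** *For $K\ge2$ we have $R_K=N_K/(2N_K-1)$, where*

$$N_K=\sup_{0<u<1,\ 0\le\phi\le1}\ \min_{k\in\{0,\dots,K-1\}}\Big\{\phi(1-u)^{-k}+(1-\phi)u^{-(K-1-k)}\Big\}.$$

*Moreover, $N_2=3/2$ and $2^{(K-1)/2}\le N_K\le2^{(K+1)/2}$. Hence $R_2=3/4$, and $R_K-1/2$ has order $2^{-K/2}$.*

An algorithm trained on a finite sample produces a random rule whose distribution depends only on the distribution of the observed data. So $R_K$ also bounds the worst-case expected relative accuracy of every algorithm at every sample size.

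## 5 A NUMERICAL EXAMPLE

Suppose that the training data have the following composition per 1000 observations.

| | $Y=0$ | $Y=1$ |
|---|---|---|
| $X=0$ | 400 | 100 |
| $X=1$ | 0 | 1 |
| $X$ missing | 0 | 499 |

One explanation is that $X$ is usually withheld when it equals 1. This is of type X, and the true rows are $(400,100)$ and $(0,500)$. Another is that $X$ is usually withheld when $Y=1$. This is of type Y, and the true rows are $(400,594.1)$ and $(0,5.9)$.

Missingness is strongly associated with the target here, but that does not decide between the explanations. Predicting 1 at $X=0$ has relative accuracy at most $600/900=0.667$ under the first. Predicting 0 there has relative accuracy at most $405.9/600=0.677$ under the second. Theorem 1 gives $0.667$ at this missing rate, so the example is nearly extremal.

Table 1 compares the binary results with the earlier complete case bound.

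| $p$ | 0.1 | 0.2 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Complete case bound $(1-p)/(1+p)$ | .818 | .667 | .333 | .176 | .053 |
| Probabilistic split, worst case at most | .833 | .714 | .500 | .500 | .500 |
| Optimal guarantee, 2×2 tables | .909 | .833 | .667 | .618 | .618 |
| Optimal guarantee, general predictors | .909 | .833 | .667 | .618 | .550 |

Table 1: Relative accuracy for a binary target when $P_M\le p$.

## 6 CONCLUSION AND FUTURE STUDY

When the testing set is complete and missingness has one of the two sources, the large-sample cost of not knowing which is as follows.

1. For a binary target, choosing between the complete case tree and the weighted tree is minimax among nonrandomized methods. It retains at least a fraction $1/(1+P_M)$ of the complete data accuracy.
2. For many classes, no nonrandomized method retains a fixed fraction in the worst case.
3. Randomization retains one half in expectation. With an unrestricted missing rate, the possible improvement on one half is exponentially small in $K$.

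These are worst-case statements. The hard examples have a single predictor, or equivalently a block of predictors that go missing together. Those for Theorems 3 and 4 use exponentially many cells, and the constants in those theorems have not been optimized. When predictors go missing separately, partly observed records may help to reveal the type, and it would be useful to know when they do. We have not treated limits on tree size, incomplete testing sets, or missingness that depends on both $X$ and $Y$.

## 7 APPENDIX: PROOFS OF THE THEOREMS

Cells with $Q(x,\cdot)=0$ have probability zero under both types and are ignored. To prove a guarantee $r$, it suffices to construct from $(Q,\pi)$ a rule with relative accuracy at least $r$ on $W$ and on every X-compatible table. The upper bounds rest on the following converse.

**Lemma 1.** *Let there be one predictor, and suppose that $(Q,\pi)$ has an X-compatible table. Then each X-compatible table has a type X MGP, and $W$ has a type Y MGP, such that all these models give the same distribution of observed data. Their missing rate is $1-\sum_{x,y}Q(x,y)$.*

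*Proof.* Delete $X$ with probability $1-1/\alpha(x)$ in the first case and $1-1/\beta_y$ in the second. In every model the complete cases have table $Q$, and the incomplete cases of class $y$ have mass $\pi_y-q_y$. □

**Proof of Theorems 1 and 2:** The exact guarantee for a binary target.

*Proof.* Call the classes 0 and 1, with $\beta_1\ge\beta_0$. Fix an X-compatible table $P$, and put

$$\rho_C=RelAcc(h_C;W),\qquad\rho_W=RelAcc(h_W;P).$$

The switching method guarantees its threshold $v$ provided that $\max(\rho_C,\rho_W)\ge v$ for every such $P$.

Let $L$, $D$ and $H$ be the sets of cells where $(h_C,h_W)$ equals $(0,0)$, $(0,1)$ and $(1,1)$. We may assume that $D$ is nonempty, so both classes have positive probability. Write $\Delta_T(S)=T(S,0)-T(S,1)$. Then

$$Acc(h_W;P)=\pi_1+\Delta_P(L)\ge\pi_1,\qquad A(P)=Acc(h_W;P)+\Delta_P(D),$$

$$Acc(h_C;W)=\pi_0-\Delta_W(H)\ge\pi_0,\qquad A(W)=Acc(h_C;W)-\Delta_W(D)=\pi_1+\Delta_W(L).$$

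*Part 1: the guarantee $1/(1+P_M)$.* Since $P\ge Q$ and $W\ge Q$,

$$\Delta_P(D)-\Delta_W(D)\le[P(D,0)-Q(D,0)]+[W(D,1)-Q(D,1)]\le(\pi_0-q_0)+(\pi_1-q_1)=P_M.$$

Hence $\pi_1(1/\rho_W-1)+\pi_0(1/\rho_C-1)\le P_M$. It follows that $\max(\rho_C,\rho_W)\ge1/(1+P_M)$.

*Part 2: the guarantee $\gamma$ for two cells.* With two cells, $L$ or $H$ is empty. If $L$ is empty, then $A(W)=\pi_1$, so $\rho_C\ge\pi_0/\pi_1$ and $\rho_W\ge\pi_1$. If $H$ is empty, then $A(P)=\pi_0$, so $\rho_W\ge\pi_1/\pi_0$ and $\rho_C\ge\pi_0$. In both cases we use $\max\{t,(1-t)/t\}\ge\gamma$ for $0<t<1$.

*Part 3: the guarantee $r=\min\{\gamma,1-P_M/2\}$ in general.* Put $q=q_0+q_1=1-P_M$. Then $0\le2r-1\le q$ and $r^2+r\le1$. Define

$$\theta=\Delta_Q(L)/q_0\in[0,1],\quad s=1-\theta,\quad e=Q(L\cup D,1)+Q(H,0),\quad G=-\Delta_W(H)\ge0.$$

We need three facts.

- Since $\alpha\ge1$, we have $\Delta_P(L)\ge\theta q_0$ and $A(P)\le1-e$.
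- Since $\beta_1\ge\beta_0\ge1$, we have $\Delta_W(L)\le\theta\pi_0$ and $G\ge Q(H,1)-Q(H,0)$. In particular, $e+G\ge q_1$.
- Since $h_C=0$ on $D$, we have $e\le Q(L,1)+Q(D\cup H,0)=sq_0\le sq$.

Suppose that $\rho_W<r$ and $\rho_C<r$. Then

$$\pi_1+\theta q_0<r(1-e),\qquad\pi_0+G<r(1-s\pi_0).$$

Solving for $\pi_1$ and $\pi_0$ and adding gives

$$\theta q_0+re+\frac G{1+rs}<r-1+\frac r{1+rs}.\tag{1}$$

Because $1/(1+rs)\ge\theta$ and $r\ge\theta-(1-r)\theta$, the left side of (1) is at least

$$\theta(q_0+e+G)-(1-r)\theta e\ \ge\ \theta q\,[1-(1-r)s]\ \ge\ \theta(2r-1)[1-(1-r)s].$$

The right side equals

$$\theta(2r-1)+s\Big(r-\frac1{1+r}\Big)-\frac{r^3s\theta}{(1+r)(1+rs)},$$

which is at most $\theta(2r-1)-r^3s\theta/(1+r)^2$. So (1) implies

$$s\theta\,[r^3-(2r-1)(1-r)(1+r)^2]<0.$$

The bracket equals $(1-r-r^2)(1-2r^2)$, which is nonnegative for $0\le r\le\gamma$. This is a contradiction. Parts 1 to 3 give all the stated guarantees.

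*Part 4: a matching 2×2 table.* Let $0<p<\gamma$ and $d=1/(2+p)$, so that $1-p-d>0$. For small $\varepsilon>0$, take

$$Q(0,\cdot)=P(0,\cdot)=(d,\,1-p-d),\qquad Q(1,\cdot)=(0,\varepsilon),\qquad P(1,\cdot)=(0,p).\tag{2}$$

The table $P$ is X-compatible, $\pi=(d,1-d)$, and $P_M=p-\varepsilon$. As $\varepsilon\to0$, all the mass of $W$ moves to cell 0. A rule with $h(0)=0$ therefore has limiting relative accuracy $d/(1-d)=1/(1+p)$ on $W$. A rule with $h(0)=1$ has relative accuracy at most $(1-d)/(d+p)=1/(1+p)$ on $P$.

By Lemma 1, $V_2(p)\le V_{2\times2}(p)\le1/(1+p)$. Both values are nonincreasing in $p$, so both are at most $\gamma$ for $p\ge\gamma$.

*Part 5: a matching table with three cells.* For $0<p<1$, take the following rows.

| Cell | $Q$ | $P$ | Limit of $W$ |
|---|---|---|---|
| 0 | $(1-p,\,0)$ | $(1-p,\,0)$ | $(1-p/2,\,0)$ |
| 1 | $(\varepsilon,\,\varepsilon^2)$ | $(p/2,\,\varepsilon p/2)$ | $(0,\,p/2)$ |
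| 2 | $(0,\,\varepsilon^3)$ | $(0,\,(1-\varepsilon)p/2)$ | $(0,\,0)$ |

For small $\varepsilon$, the table $P$ is X-compatible and $P_M<p$. In the limit $A(P)=A(W)=1$, and either label for cell 1 loses $p/2$ in one of the two tables. Thus $V_2(p)\le1-p/2$. The case $p=1$ follows by monotonicity.

*Part 6: probabilistic split and mode imputation.* Let $0<p\le1/2$, and use (2) with $d=1/2-\delta$, where $0<\delta<p/2$. All incomplete cases belong to class 1. Mode imputation sends them all to cell 0. Probabilistic split divides them in proportion to the complete cases, so it sends a fraction tending to one to cell 0 as $\varepsilon\to0$.

The class totals in cell 0 then tend to $(1/2-\delta,1/2+\delta)$, and both methods predict 1 everywhere. Their relative accuracy on $P$ is $(1/2+\delta)/(1/2-\delta+p)$. Now let $\delta\to0$. □

**Proof of Theorems 3 and 4:** The order of the guarantee for many classes.

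We begin with three lemmas. The classes are now $1,\dots,K$. We write $e_y$ for a unit vector, $\pi(S)$ for the mass of a set $S$ of classes, and $\pi|_S$ for the vector $\pi$ with the entries outside $S$ set to zero.

A *template* is a finite set of cells, each with a cut $c(x)\in\{0,\dots,K\}$ and two nonnegative vectors. The vector $a_x$ is supported on $\{y\le c(x)\}$ and the vector $b_x$ on $\{y>c(x)\}$. We require $\pi=\sum_xb_x$ to have positive entries. A *weighting* is a function $w\ge0$ with $\sum_xw(x)a_x=\pi$. Relative accuracy is scale invariant, so templates need not be normalized. They may also be built on fewer than $K$ classes.

**Lemma 2.** *Fix a normalized template and a finite nonempty family of weightings. After $K$ cells are added, the table $b$ is a limit of weighted tables $W$, and each table $w(x)a_x(y)$ is a limit of X-compatible tables, along one common sequence of pairs $(Q,\pi)$. The mass of the added cells tends to zero.*

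*Proof.* On the original cells put

$$Q(x,y)=\varepsilon^{2y}b_x(y)+\varepsilon^{2c(x)+1}a_x(y).$$

Add cells $z_y$ with $Q(z_y,\cdot)=\varepsilon^{2K+1}e_y$. The support conditions give $Q(x,y)=\varepsilon^{2y}(b_x(y)+O(\varepsilon))$ and $q_y=\varepsilon^{2y}(\pi_y+O(\varepsilon))$. Hence $W\to b$.

Given $w$, let $\alpha(x)=1+(1-\sqrt\varepsilon)\,w(x)\,\varepsilon^{-2c(x)-1}$ on the original cells. Then

$$\alpha(x)Q(x,y)=(1-\sqrt\varepsilon)\,w(x)a_x(y)+O(\varepsilon).$$

The unassigned mass of class $y$ is $\sqrt\varepsilon\,\pi_y+O(\varepsilon)$, which exceeds $\varepsilon^{2K+1}$ for small $\varepsilon$. Placing it on $z_y$ gives an X-compatible table. □

By Lemmas 1 and 2, an upper bound $r$ follows if every rule has relative accuracy at most $r$ on $b$ or on one of the tables $wa$. The same holds for randomized rules, because relative accuracy converges uniformly over rules.

For the guarantees, put $m=\max_y\pi_y$ and $A=A(W)\ge m$.

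**Lemma 3.** *Let $h=h_C$ outside a set $R$ of cells, let $P$ be X-compatible, and put $\omega=\sum_{x\in R}\max_yP(x,y)$.*

1. *If $0<r\le1/2$ and $Acc(h;P)\ge2r\omega$, then $RelAcc(h;P)\ge r$.*
2. *If $h_C(x)\in S$ for all $x\in R$, then $\omega\le\pi(S)$.*
3. *If $h(x)$ maximizes $W(x,y)$ over $y\le z$ for all $x\in R$, then $Acc(h;P)\ge\pi_z$.*

*Proof.* Part 1 follows from $A(P)\le Acc(h;P)+\omega$ and $2r/(1+2r)\ge r$. Part 2 follows from $\max_yP(x,y)=P(x,h_C(x))$. For part 3, on $R$ we have $W(x,h(x))\ge W(x,z)$ and $\beta_{h(x)}\le\beta_z$, so $Q(x,h(x))\ge Q(x,z)$. This inequality also holds outside $R$. Multiply it by $\alpha(x)$ and sum over $x$. □

**Lemma 4.** *Let $I$ be a set of classes with gains $G_i\ge0$, where $G_i=0$ if $\pi_i=0$. For $0\le\theta\le1$ there is $S\subseteq I$ with $\sum_SG_i\ge\theta\sum_IG_i$ and $\pi(S)\le\theta\pi(I)+m$.*

*Proof.* Take nonempty classes in decreasing order of $G_i/\pi_i$ until their mass first reaches $\theta\pi(I)$. □

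We turn to Theorem 3.

*Proof. Part 1: the guarantee.* Let $r=\sqrt{(1-p)/(20K)}<1/4$. If $m\ge r$, predict a largest class everywhere. Otherwise put $g(x)=\max_yW(x,y)$. We use $h_W$ on a set $R$ and $h_C$ elsewhere.

Suppose first that some cell has $g(x)\ge2rA$, and take $R=\{x\}$. The relative accuracy on $W$ is at least $2r$. On an X-compatible table, Lemma 3 gives $\omega\le m$ and

$$Acc(h;P)\ge\pi_{h_W(x)}\ge g(x)\ge2rm,$$

so the relative accuracy is at least $r$.

Suppose instead that $g(x)<2rA$ for every cell. Apply Lemma 4 to all classes, with $G_i=\sum_{h_C(x)=i}g(x)$ and $\theta=4r$. This gives a set $S$ with $\pi(S)\le5r$ such that the cells with $h_C(x)\in S$ have total gain at least $4rA$. Collect these cells one at a time until the gain reaches $rA$. It is then below $3rA$, so the remaining cells also have gain at least $rA$.

Let $R$ be whichever of the two groups has the smaller sum of $\max_yQ(x,y)$. Then $RelAcc(h;W)\ge r$. On an X-compatible table, $\omega\le5r$ and

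$$Acc(h;P)\ge\sum_{x\notin R}\max_yQ(x,y)\ge\frac{1-p}{2K}=10r^2\ge2r\omega.$$

Lemma 3 completes this part.

*Part 2: the example.* The upper bounds are trivial for $K=2$, so let $K\ge3$ and $n=\lfloor K/3\rfloor\ge K/5$. Take a template with $2n$ classes of equal mass and the following cells.

- One cell has cut 0, $a=0$ and $b=\pi|_{\{1,\dots,n\}}$.
- For each $i\le n$, a cell $x_i$ has cut $n$, $a=e_i$ and $b=\pi_{n+i}e_{n+i}$.
- For each set $S$ of classes, a *filler cell* $f_S$ has its cut at the last class, $a=\pi|_S$ and $b=0$.

For each $S\subseteq\{1,\dots,n\}$, use the weighting that gives $\pi_i$ to $x_i$ for $i\in S$, gives 1 to $f_{S^c}$, and is zero elsewhere.

Apply Lemma 2 and multiply the resulting tables by $p$. Then add one always complete cell of mass $1-p$, spread equally over $n$ new classes. Both types are preserved, with $\alpha=1$ on the new cell and $\beta=1$ on the new classes, and $P_M\le p$.

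Given a rule, let $S=\{i\le n:h(x_i)\ne i\}$. Measure mass in units of $p/(2n)$, and put $d=2/p$. The new cell yields at most $d-2$ units of accuracy. In the limit, the relative accuracy is therefore at most $d/|S|$ on the table for $S$, and at most $(|S|+d)/n$ on the type Y table.

If $d\le n$, comparing $|S|$ with $\sqrt{dn}$ shows that one of these is at most $2\sqrt{d/n}\le\sqrt{40/(pK)}$. If $d>n$, that bound exceeds one.

For small $\varepsilon$, the rule $h_C$ has $|S|=0$ and the rule $h_W$ has $|S|=n$. Probabilistic split also has $|S|=0$. Indeed, the complete cases at $x_i$ are asymptotically all of class $i$, while the incomplete cases are asymptotically uniform on the first $2n$ classes and $P_M\to p<1$. Each of the three methods therefore has worst case at most $d/n\le10/(pK)$. □

Next we prove Theorem 4.

*Proof. Part 1: the example.* Put

$$J=\lceil\log_2K\rceil,\quad n=\Big\lfloor\frac K{2(J+1)}\Big\rfloor,\quad n'=\lfloor K/2\rfloor,\quad r=\Big(\frac4{nn'}\Big)^{1/3},\quad m=2^J.$$

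Since $16/\ln2<27$, for large $K$ we have $r\le3(\ln K/K^2)^{1/3}\le1$.

The first classes form levels $0,\dots,J$, in that order. Level $\ell$ has $n$ classes, each of mass $2^\ell$. These are followed by $n'$ *rare* classes, each of mass $rm$. There are at most $K$ classes, and the largest has mass $m$. The template contains all the filler cells $f_S$ and the following cells.

- One cell has cut 0, $a=0$ and $b=\pi|_{\text{level }0}$.
- For each class $i$ in a level $\ell<J$, a cell $x_i$ has its cut at the end of level $\ell$, $a=e_i$ and $b=n^{-1}\pi|_{\text{level }\ell+1}$. Every nonzero entry of this $b$ equals $2\pi_i/n$.
- For each rare class $j$, a cell $x_j$ has its cut at the end of level $J$, $a=\pi|_{\text{levels }0,\dots,J}$ and $b=rm\,e_j$.

The vectors $b$ sum to $\pi$. We show that every rule $h$ fails on $b$ or on one of finitely many weightings.

Suppose that $h(x_j)$ is rare for some rare $j$. Give weight 1 to $x_j$ and to the filler cell of the rare classes. On this table the rule has accuracy at most $rm$, while the best accuracy is at least $m$.

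Otherwise, let $S$ be the set of classes $i$ in levels below $J$ with $h(x_i)\ne i$. Give weight $\pi_i$ to $x_i$ for $i\in S$, and weight 1 to $f_{S^c}$. The rule has accuracy at most $m$, while the best accuracy is at least $\pi(S)$. This settles the case $\pi(S)\ge m/r$.

In the remaining case, $Acc(h;b)\le1+2\pi(S)/n$ and $A(b)\ge n'rm$. Hence

$$RelAcc(h;b)\le\frac1{n'rm}+\frac2{nn'r^2}\le\frac r2+\frac r2.$$

For the first term we used $r^2\ge r^3=4/(nn')\ge4/(mn')$. Thus $V_K(1)\le r$.

*Part 2: the guarantee when $A\ge8Krm$.* Return to an arbitrary pair $(Q,\pi)$, with $m=\max_y\pi_y$ and $A=A(W)$. From now on let $r=\frac15(\ln K/K^2)^{1/3}$, and let $y^*$ be a class of mass $m$.

Let $z$ be the last class with $\pi_z\ge A/(2K)$. It exists because $m\ge1/K$. Put $g(x)=\max_{y\le z}W(x,y)$. The later classes have total mass at most $A/2$, so $\sum_xg(x)\ge A/2$. Our rule uses a label $y\le z$ attaining $g(x)$ on a set $R$, and uses $h_C$ elsewhere. Define the profile of a cell by $a_x=Q(x,\cdot)/\max_yQ(x,y)$, and let

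$$R_0=\{x:a_x(y^*)\ge1/2\}.$$

If $R_0$ has gain at least $A/4$, take $R=R_0$. The relative accuracy on $W$ is at least $1/4$. On an X-compatible table, $\omega\le2\sum_xP(x,y^*)=2m$ and $Acc(h;P)\ge\pi_z\ge4rm$. So Lemma 3 applies.

Otherwise, the cells outside $R_0$ have gain at least $A/4$. Put $s=\lceil16rK\rceil$. For large $K$ we have $s\le K$ and $4rs\le1$. By averaging, there is a set $S$ of $s$ classes such that

$$R_1=\{x\notin R_0:h_C(x)\in S\}$$

has gain at least $4rA$.

For a vector $t$, write $\tilde t=t-t(y^*)\pi/m$. This map is linear and sends $\pi$ to zero. For $x\in R_1$, the entry of $\tilde a_x$ at $h_C(x)$ is at least $1/2$.

Let $\xi$ have independent uniform signs on $S$ and zeros elsewhere. For $x\in R_1$, we have $\langle\xi,\tilde a_x\rangle\ge1/2$ with probability at least $1/4$. This is because the sign at $h_C(x)$ is positive with probability $1/2$, and the other terms have an independent symmetric sum. So we can fix $\xi$ such that

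$$R=\{x\in R_1:\langle\xi,\tilde a_x\rangle\ge1/2\}$$

has gain at least $rA$. This choice uses only $(Q,\pi)$, and it gives $RelAcc(h;W)\ge r$.

Let $P$ be X-compatible, and put $t=\sum_{x\notin R}P(x,\cdot)$. Then $Acc(h;P)\ge\max_yt(y)$, and

$$\sum_{x\in R}\big(\max_yP(x,y)\big)\,a_x=\pi-t.$$

Apply the linear map and take the inner product with $\xi$. Each entry of $\tilde t$ is a difference of two numbers in $[0,\max_yt(y)]$, so

$$\omega/2\le-\langle\xi,\tilde t\rangle\le s\max_yt(y).$$

Hence $Acc(h;P)\ge\omega/(2s)\ge2r\omega$, and Lemma 3 applies.

*Part 3: the guarantee when $A<8Krm$.* Put $\Pi_j=\sum_{i<j}\pi_i$ and $\kappa=(\ln K)/(5K)$. Call a class $j$ *heavy* if $\pi_j\ge K^{-1/4}m$. We claim that for large $K$, some heavy $j\le y^*$ satisfies $\pi_j\ge\kappa\Pi_j$.

Suppose not. Let $H_j$ be $K^{3/4}m$ plus the mass of the heavy classes before $j$. Then $H_j\ge\Pi_j$, and $H_{j+1}\le(1+\kappa)H_j$ for $j<y^*$. Since $y^*$ is heavy,

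$$m<\kappa\Pi_{y^*}\le\kappa K^{3/4}e^{\kappa K}m=\frac{\ln K}{5K^{1/20}}\,m.$$

This is false for large $K$, which proves the claim.

Fix such a class $j$, and put $\theta=rA/\pi_j$. Then $\theta\le8K^{5/4}r^2\le1$ for large $K$. Apply Lemma 4 to the classes $i<j$, with $G_i=\sum_{h_C(x)=i}W(x,j)$, to obtain a set $S$. Let $R=\{x:h_C(x)\in S\}$. On $R$ let $h$ maximize $W(x,y)$ over $y\le y^*$, and elsewhere let $h=h_C$.

We have $W(x,h(x))\ge W(x,j)$ on $R$. The same holds wherever $h_C(x)\ge j$, because $\beta$ is nondecreasing. Therefore $Acc(h;W)\ge\theta\pi_j=rA$.

On an X-compatible table, Lemma 3 gives $Acc(h;P)\ge m$ and $\omega\le\theta\Pi_j+m\le rA/\kappa+m$. Thus, for large $K$,

$$2r\omega\le m\Big(\frac{16Kr^3}\kappa+2r\Big)=m\Big(\frac{16}{25}+2r\Big)\le m.$$

A last application of Lemma 3 completes the proof. □

**Proof of Theorem 5:** The exact guarantee for randomized methods.

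*Proof. Part 1: the guarantee.* Write $N=N_K$, which is finite by Part 3, and let $\rho=N/(2N-1)$. If there is no X-compatible table, use $h_W$. Otherwise these tables form a polytope, on which $A(P)=Acc(h_C;P)$ is linear.

Apply the minimax theorem to the finite game with payoff $Acc(h;T)-\rho A(T)$, where $T$ is $W$ or a vertex of the polytope. It then suffices to prove

$$A(uP+vW)\ge\rho\,[uA(P)+vA(W)]\tag{3}$$

for every X-compatible $P$, every $u\in[0,1]$ and $v=1-u$. The cases $u=0$ and $u=1$ are trivial.

Put $T=uP+vW$ and $\tau(x,y)=v\beta_y/(u\alpha(x)+v\beta_y)$, which is nondecreasing in $y$. Draw $\sigma$ uniformly from $[0,1]$, and let $c(x)$ be the number of classes with $\tau(x,y)\le\sigma$. Then

$$uP(x,y)=E[T(x,y)\mathbf 1\{y\le c(x)\}],\qquad vW(x,y)=E[T(x,y)\mathbf 1\{y>c(x)\}].\tag{4}$$

For $c=0,\dots,K$, with empty maxima equal to zero, define

$$\lambda_c=\sum_x\Pr(c(x)=c)\max_{y\le c}T(x,y),\qquad\mu_c=\sum_x\Pr(c(x)=c)\max_{y>c}T(x,y).$$

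Let $B=\sum_c\max(\lambda_c,\mu_c)$, $F=\sum_c(\mu_c-\lambda_c)^+$ and $F'=\sum_c(\lambda_c-\mu_c)^+$. Then $A(T)\ge B$, and (4) gives

$$uA(P)+vA(W)\le\sum_c(\lambda_c+\mu_c)=2B-F-F'.\tag{5}$$

Equation (4) also gives

$$\sum_{c\le k}\lambda_c\le u\sum_{y\le k}\pi_y,\qquad v\pi_y\le\sum_{c<y}\mu_c.$$

So $U_k=F+\sum_{c\le k}\lambda_c$ satisfies $U_k\le F+(u/v)\sum_{j=0}^{k-1}U_j$. By induction, $U_k\le Fv^{-k}$. Reversing the order of the classes and exchanging the two tables gives

$$F'+\sum_{c>k}\mu_c\le F'u^{-(K-1-k)}.$$

Consequently, for every $k\in\{0,\dots,K-1\}$,

$$B=F+F'+\sum_c\min(\lambda_c,\mu_c)\le Fv^{-k}+F'u^{-(K-1-k)}.$$

By the definition of $N$, this gives $B\le N(F+F')$. The right side of (5) is therefore at most $(2-1/N)B$, which proves (3).

*Part 2: the example.* Fix $u,\phi\in(0,1)$ and put $v=1-u$. The sequence $i_c=\phi uv^{-c}$ is increasing, and the sequence $d_c=(1-\phi)vu^{-(K-c)}$ is decreasing. Set

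$$g_0=\phi,\qquad g_K=1-\phi,\qquad g_c=\min(i_c,d_c)\quad(0<c<K).$$

There is $k\in\{0,\dots,K-1\}$ such that $g_c=i_c$ for $1\le c\le k$ and $g_c=d_c$ for $k<c<K$. Summing geometric series gives

$$\sum_{c<y}g_c=\phi v^{-(y-1)}\quad(y\le k+1),\qquad\sum_{c\ge y}g_c=(1-\phi)u^{-(K-y)}\quad(y\ge k+1).\tag{6}$$

In particular, the total $B=\sum_cg_c$ equals $\phi v^{-k}+(1-\phi)u^{-(K-1-k)}$.

Let $\pi_y=\min\{\phi v^{-y},(1-\phi)u^{-(K-y+1)}\}$. Then $u\pi_y=\min(i_y,d_y/v)$ and $v\pi_y=\min(i_{y-1}/u,d_{y-1})$. Hence

$$u\pi_y\ge g_y\quad(y<K),\qquad v\pi_y\ge g_{y-1}\quad(y>1).$$

Also $u\pi_y\le\sum_{c\ge y}g_c$. This follows from $u\pi_y\le i_y=g_y$ when $y\le k$, and from (6) otherwise. Likewise $v\pi_y\le\sum_{c<y}g_c$, by (6) when $y\le k+1$ and by $v\pi_y\le d_{y-1}=g_{y-1}$ otherwise.

Take cells $0,\dots,K$, where cell $c$ has cut $c$. The inequalities just proved allow the following two allocations.

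- Divide $u\pi_y$ among the cells $c\ge y$, with at most $g_c$ in cell $c$ and exactly $g_y$ in cell $y$ if $y<K$. Call the shares $ua_c(y)$.
- Divide $v\pi_y$ among the cells $c<y$, with at most $g_c$ in cell $c$ and exactly $g_{y-1}$ in cell $y-1$ if $y>1$. Call the shares $vb_c(y)$.

This is a template, and $w\equiv1$ is a weighting. In each cell $0<c<K$, the vectors $ua_c$ and $vb_c$ have disjoint supports and the same maximum $g_c$. Each end cell has only one of the two vectors, and their maxima sum to some $\eta\le g_0+g_K=1$. Every randomized rule therefore satisfies

$$\frac{u\,E[Acc(h;a)]+v\,E[Acc(h;b)]}{uA(a)+vA(b)}\le\frac{B-1+\eta}{2(B-1)+\eta}\le\frac B{2B-1}.$$

So one of its two expected relative accuracies is at most $B/(2B-1)$. The number $B$ is at least the minimum in the definition of $N_K$, and that minimum is continuous in $\phi$. Optimizing over $u$ and $\phi$ gives $R_K\le N_K/(2N_K-1)$.

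*Part 3: the size of $N_K$.* For $K=2$, the minimum equals

$$1+\min\{(1-\phi)v/u,\ \phi u/v\}\le1+\sqrt{\phi(1-\phi)}\le3/2,$$

with equality at $u=\phi=1/2$. For general $K$, the same choice and the arithmetic–geometric mean inequality give $N_K\ge2^{(K-1)/2}$.

For the upper bound, assume by symmetry that $u\le1/2$. Put $a=-\ln u$ and $b=-\ln v\le\ln2$. The derivative of $ab$ with respect to $u$ has the sign of $v\ln v-u\ln u$. This function is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. Hence $ab\le(\ln2)^2$, and

$$\frac{ab}{a+b}\le\frac{\sqrt{ab}}2\le\frac{\ln2}2.$$

For $k=\lceil(K-1)a/(a+b)\rceil$, it follows that $v^{-k}\le2^{(K+1)/2}$ and $u^{-(K-1-k)}\le2^{(K-1)/2}$. Thus $N_K\le2^{(K+1)/2}$. □
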